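# A SHORT PROOF THAT LIKELIHOOD IGNORABILITY IMPLIES MISSING AT RANDOM IN COMPLETE MODELS

Claude

*Autonomous unpublished manuscript*

Lu and Copas (2004) showed that, in a selection model with distinct parameters and a complete family of response distributions, a missing data mechanism is likelihood ignorable if and only if it is missing at random, up to null sets. We prove this by taking one expectation and applying the definition of completeness to the joint family. Their lemma on the completeness of conditional families is not needed, and an example shows that it is false as stated. The proof requires only bounded completeness, which cannot be weakened when all missingness patterns are allowed. For complete families, the same idea proves the corresponding theorem for coarse data with a dominated coarsening mechanism, including continuous censoring.

**1. Introduction.** Likelihood analyses of incomplete data usually leave out the *missing data mechanism* (MDM). Rubin (1976) justified this when the data are *missing at random* (MAR) and the MDM has its own, distinct parameter. The MDM is then *likelihood ignorable* (LIG): it contributes a factor to the likelihood that does not involve the parameter of interest. Lu and Copas (2004) obtained a converse. If the response model is a complete family, then every LIG mechanism is MAR.

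Their proof works separately at each value of the observed data. They reparameterize the marginal and conditional families, argue by contradiction that almost all the conditional families inherit completeness, and then apply completeness within each of them. The only other proof of this kind that we know is in the Appendix of Seaman, Galati, Jackson and Carlin (2013). It concerns a single realization of discrete data and takes completeness of the conditional family as a hypothesis, so an inheritance step is still needed to reach the theorem of Lu and Copas. More recently, Farewell, Daniel and Seaman (2018) have derived the sufficiency of MAR from a measurability condition, and Morikawa, Kano and Sugasawa (2026) have studied a different sense of ignorability for which MAR is not necessary.

The point of this paper is that the inheritance step can be dropped. The ignored factor is a conditional expectation of the missingness probability, so the two have the same mean. Under LIG their difference is a statistic, and completeness of the joint family makes it vanish.

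This use of completeness is classical. It underlies the theorem of Lehmann and Scheffé (1950) on tests with Neyman structure and the independence theorem of Basu (1955). The same calculation, for conditional probabilities of events, appears in course notes [University of Washington (2003), Theorem 1.2]. We claim only its application to ignorability, which we have not seen elsewhere.

Section 2 gives the definitions. Section 3 contains the proof, shows that bounded completeness is the exact condition when all patterns are allowed, and gives a counterexample to the inheritance lemma. Section 4 treats coarse data, and Section 5 comments on null sets. The counterexample is verified in the Appendix and is not used in any proof.

**2. Selection models and ignorability.** Let $Y$ have density $f(y;\theta)$, $\theta\in\Theta$, on a Borel set $\mathcal Y\subset\mathbb R^k$. For discrete coordinates, integrals are to be read as sums. Let $R\in\{0,1\}^k$ record which coordinates are observed. The selection model is

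$$
f(y,r;\theta,\psi)=f(y;\theta)\,f(r|y;\psi),\qquad(\theta,\psi)\in\Theta\times\Psi. \tag{2.1}
$$

For a fixed pattern $r$, write $y^{(r)}$ for the observed coordinates and $y^{(\mathbf 1-r)}$ for the rest. The likelihood of the observation $(r,y^{(r)})$ is the marginal density $f(y^{(r)};\theta)$ multiplied by

$$
I_r(y^{(r)};\theta,\psi)=\int f(y^{(\mathbf 1-r)}|y^{(r)};\theta)\,f(r|y;\psi)\,dy^{(\mathbf 1-r)}. \tag{2.2}
$$

This factor is a conditional expectation:

$$
I_r(Y^{(r)};\theta,\psi)=E_\theta\{f(r|Y;\psi)\mid Y^{(r)}\}. \tag{2.3}
$$

Throughout, functions are measurable, and "almost surely" (a.s.) means with $P_\theta$-probability one for every $\theta$.

DEFINITION 2.1. The MDM is MAR if, for each $r$ and $\psi$, there is a function $h_r(\cdot;\psi)$ with values in $[0,1]$ such that $f(r|Y;\psi)=h_r(Y^{(r)};\psi)$ a.s.

DEFINITION 2.2. The MDM is LIG if (2.2) is free of $\theta$. That is, for each $r$ and $\psi$ there is a function $w_r(\cdot;\psi)$ such that, for every $\theta$,

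$$
I_r(Y^{(r)};\theta,\psi)=w_r(Y^{(r)};\psi)\qquad\text{with }P_\theta\text{-probability one}.
$$

Since $0\le I_r\le1$, we may take $0\le w_r\le1$.

These are the definitions of Lu and Copas, with the null sets made explicit (see Remarks 5.1 and 5.2). By (2.3), MAR implies LIG in any model, with $w_r=h_r$.

**3. When LIG implies MAR.** The family $\{f(y;\theta):\theta\in\Theta\}$ is *complete* if every function $t$ that is integrable with $E_\theta\,t(Y)=0$ for all $\theta$ satisfies $t(Y)=0$ a.s. It is *boundedly complete* if this holds for bounded $t$. Completeness implies bounded completeness, so the following result contains Theorem 3.1 of Lu and Copas.

THEOREM 3.1. *In model* (2.1), *suppose that $\{f(y;\theta):\theta\in\Theta\}$ is boundedly complete. Then the MDM is LIG if and only if it is MAR.*

PROOF. We have seen that MAR implies LIG. Assume LIG, fix $r$ and $\psi$, and put

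$$
t(y)=f(r|y;\psi)-w_r(y^{(r)};\psi).
$$

This function is bounded and does not involve $\theta$. Taking expectations in (2.3) gives $E_\theta\,t(Y)=0$ for every $\theta$. Hence $t(Y)=0$ a.s., which is MAR with $h_r=w_r$. □

That is the whole proof. It makes no assumption about identifiability, common support or the structure of $\Theta$.

The hypothesis is also necessary. To show this we borrow the construction by which Lehmann and Scheffé (1950) obtain similar tests without Neyman structure.

THEOREM 3.2. *If $\{f(y;\theta):\theta\in\Theta\}$ is not boundedly complete, then some MDM is LIG but not MAR. It can be chosen so that $Y$ is either wholly observed or wholly missing.*

PROOF. Choose $t$, not a.s. zero, with $|t|\le\frac12$ and $E_\theta\,t(Y)=0$ for all $\theta$. Set

$$
f(\mathbf 0|y)=\tfrac12+t(y),\qquad f(\mathbf 1|y)=\tfrac12-t(y),
$$

and give all other patterns probability zero. Then $I_{\mathbf 0}=\frac12$ and $I_{\mathbf 1}=\frac12-t(y)$, so the MDM is LIG. MAR at $r=\mathbf 0$ would make $t(Y)$ a.s. constant, and the constant would be its mean, zero. This contradicts the choice of $t$. □

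Lemma 3.1(b) of Lu and Copas asserts that, in a complete family, the conditional families given a subvector are complete for almost all values of that subvector. The next example shows that this can fail at every value.

EXAMPLE 3.1. Let $U_1,U_2$ be independent standard exponential variables, and let $\theta=(m,a,b,s,\delta)\in(0,\infty)^4\times\{0,1\}$. By an independent randomization, let $V=aU_2$ with probability $b/(a+b)$ and $V=-bU_2$ otherwise, so that $EV=0$. Define

$$
Y_1=mU_1,\qquad Y_2=|Y_1-s|^{-\delta}\,V,
$$

reading the factor multiplying $V$ as 1 when $Y_1=s$. This gives a family of densities on $(0,\infty)\times\mathbb R$.

For every $y_1$ and $\theta$, the conditional distribution of $Y_2$ has mean zero. Thus none of the conditional families is complete. The joint family is nevertheless complete, as the Appendix shows.

The proof of the lemma joins functions with conditional mean zero, one for each $y_1$, into a single function of $y$, and that function need not be integrable. The theorem of Lu and Copas is unaffected, as Theorem 3.1 shows.

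**4. Extension to coarse data.** In the model of Heitjan and Rubin (1991) we observe a random set $Z$ containing $Y$. The coarsening mechanism is described by the conditional density $\kappa(z,y;\psi)$ of $Z$ given $Y=y$, where again $(\theta,\psi)\in\Theta\times\Psi$. The likelihood is written $\int_z f(y;\theta)\kappa(z,y;\psi)\,dy$.

Because $z$ may be an interval, a line or a point, the measures in this formula need to be named. We use reference measures, in the manner of Jacobsen and Keiding (1995). Let $\kappa(\cdot,y;\psi)$ be a probability density with respect to a measure $\lambda_y(dz)$ on the sets containing $y$, where $\lambda_y$ is free of the parameters. Let $\mu_z(dy)$ be the measure used to integrate over $z$, and let $\rho(dz)$ be the measure with respect to which the likelihood is a density. We take these to be $\sigma$-finite measures and kernels. The likelihood formula rests on the interchange

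$$
M(dy,dz):=\lambda_y(dz)\,dy=\mu_z(dy)\,\rho(dz). \tag{4.1}
$$

For any $\sigma$-finite $M$, suitable $\mu_z$ and $\rho$ exist. Take a probability measure $Q$ equivalent to $M$, let $\rho$ be its $z$-marginal, and put $\mu_z(dy)=(dM/dQ)(y,z)\,Q(dy|z)$. In practice there are natural choices.

EXAMPLE 4.1. For rounding into countably many intervals, $\rho$ is counting measure, $\lambda_y$ counts the intervals containing $y$, and $\mu_z$ is Lebesgue measure on $z$. For a scalar response censored on the right at a continuous time $g$, the observation is $\{y\}$ or $(g,\infty)$. Both forms of $M$ then give a function $u\ge0$ the integral

$$
\int u(y,\{y\})\,dy+\iint_{g<y}u\bigl(y,(g,\infty)\bigr)\,dg\,dy.
$$

DEFINITION 4.1. The mechanism is *coarsening at random* (CAR) if, for each $\psi$, there is a function $w(\cdot;\psi)\ge0$ such that, for every $\theta$, $\kappa(z,y;\psi)=w(z;\psi)$ almost everywhere with respect to $f(y;\theta)M(dy,dz)$.

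In words, $\kappa$ is constant as $y$ ranges over $z$, apart from null sets.

DEFINITION 4.2. The mechanism is LIG if, for each $\psi$, there is a function $w(\cdot;\psi)\ge0$ such that, for every $\theta$ and $\rho$-almost all $z$,

$$
\int_z f(y;\theta)\,\kappa(z,y;\psi)\,\mu_z(dy)=w(z;\psi)\int_z f(y;\theta)\,\mu_z(dy). \tag{4.2}
$$

We can now prove Theorem 4.1 of Lu and Copas, again without conditional completeness.

THEOREM 4.1. *In the model above, suppose that $\{f(y;\theta):\theta\in\Theta\}$ is complete. Then the coarsening mechanism is LIG if and only if it is CAR.*

PROOF. By (4.1), CAR implies (4.2). Conversely, assume LIG, and fix and suppress $\psi$. For a measurable set $B$ of observations, put

$$
K_B(y)=\int_B\kappa(z,y)\,\lambda_y(dz),\qquad W_B(y)=\int_B w(z)\,\lambda_y(dz).
$$

Integrating (4.2) over $B$ and using (4.1) gives $E_\theta W_B(Y)=E_\theta K_B(Y)\le1$ for every $\theta$. By completeness, $K_B(Y)=W_B(Y)$ a.s.

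Now multiply by $f(y;\theta)$ and integrate over a measurable set $A\subset\mathcal Y$. This shows that the finite measures $f\kappa M$ and $fwM$ agree on every rectangle $A\times B$. They are therefore equal, and so $\kappa=w$ almost everywhere with respect to $fM$. □

**5. Remarks.**

REMARK 5.1. If the integral (2.2) is defined and takes the same value for all $\theta$, then $w_r$ is simply its value at any one $\theta$. When supports vary, one might require only that, for each pair of parameter values, the two integrals agree almost everywhere on the set where both marginal densities are positive. This also yields Definition 2.2.

Indeed, a family of probability measures dominated by a $\sigma$-finite measure has a countable subfamily with the same common null sets [Halmos and Savage (1949)]. Index this subfamily by $\theta_1,\theta_2,\ldots$. Set $w_r(u;\psi)=I_r(u;\theta_j,\psi)$, where $j$ is the first index at which the marginal density of $Y^{(r)}$ at $u$ is positive, and set $w_r=0$ if there is none. The latter case is null under every $\theta$. Elsewhere, $w_r$ agrees with $I_r(\cdot;\theta,\psi)$ outside a countable union of $P_\theta$-null sets.

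REMARK 5.2. Lu and Copas write the MAR identity for all $y$. Their theorem, like ours, has to be read up to null sets, because changing the MDM on a null set leaves LIG intact. They also define completeness with Lebesgue null sets. Under that definition, taking $t$ to be an indicator shows that "a.s." and "almost everywhere on $\mathcal Y$" coincide.

If in addition $\mathcal Y$ is open, a MAR mechanism has a version that satisfies the identity at every point. Fix $\psi$. For $r\ne\mathbf 1$, let $\tilde h_r(u)$ be the lower limit, as $n\to\infty$, of the average of $h_r$ over the cube of side $1/n$ centred at $u$, with $\tilde h_{\mathbf 0}=h_{\mathbf 0}$. Lebesgue's differentiation theorem gives $\tilde h_r=h_r$ almost everywhere. Averaging the almost everywhere inequality $\sum_{r\ne\mathbf 1}h_r\le1$ over small cubes about $y$ gives $\sum_{r\ne\mathbf 1}\tilde h_r(y^{(r)})\le1$ at every $y\in\mathcal Y$. Assign the remaining probability to $r=\mathbf 1$.

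REMARK 5.3. Suppose that a particular observed set $z$ has positive measure and that $\mu_z$ is the restriction of $dy$ to $z$. If (4.2) holds at this $z$ for all $\theta$, then

$$
t(y)=1_z(y)\{\kappa(z,y;\psi)-w(z;\psi)\}
$$

has mean zero for all $\theta$. Completeness therefore gives CAR at that individual $z$, for almost all $y\in z$. When $z$ is a null set, completeness says nothing about the values of the densities on $z$, which is why Theorem 4.1 concerns almost all observations.

## APPENDIX

COMPLETENESS IN EXAMPLE 3.1. Suppose that $t$ is integrable with mean zero under every $\theta$. First take $\delta=0$, and write

$$
T_+(m,a)=E\,t(mU_1,aU_2),\qquad T_-(m,b)=E\,t(mU_1,-bU_2).
$$

Both expectations converge absolutely, and $bT_+(m,a)+aT_-(m,b)=0$ for all $m,a,b>0$. Hence

$$
T_+(m,a)=aT_+(m,1),\qquad T_-(m,b)=-bT_+(m,1).
$$

Put $c(y_1)=E\,t(y_1,U_2)$. By Fubini's theorem, $c(mU_1)$ is integrable with mean $T_+(m,1)$. The function $t(y)-c(y_1)y_2$ therefore has mean zero at both $(mU_1,aU_2)$ and $(mU_1,-bU_2)$, for all $m,a,b$. Uniqueness of Laplace transforms, applied on each of the two quadrants, gives

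$$
t(y)=c(y_1)\,y_2\qquad\text{almost everywhere}.
$$

Now take $\delta=m=a=b=1$, so that $E|V|=1$. With $d(x)=|c(x)|e^{-x}$, integrability of $t$ says that

$$
\int_0^\infty\frac{d(x)}{|x-s|}\,dx<\infty\qquad\text{for every }s>0.
$$

Consequently, as $\varepsilon\downarrow0$,

$$
\frac1\varepsilon\int_{|x-s|<\varepsilon}d(x)\,dx\le\int_{|x-s|<\varepsilon}\frac{d(x)}{|x-s|}\,dx\longrightarrow0.
$$

By Lebesgue's differentiation theorem, $d=0$ almost everywhere, and so $t=0$ almost everywhere. □

The first half of this argument also shows that the subfamily with $\delta=0$ is boundedly complete, since $c(y_1)y_2$ is essentially bounded only if $c=0$ almost everywhere. That subfamily is not complete, because $E_\theta Y_2=0$. Thus Theorem 3.1 covers models that the original theorem does not.
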